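# How Many Initial Points Does Compositional Generalization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that knows how parts are combined should be able to predict combinations it has never seen. Wiedemer et al. (2023) state that a rank condition on the training support guarantees this, provided the model's components are correct at one *initial point*. They suggest that even this point may be dispensable. We show that one point is not enough, already for the product of two scalars on a convex support, and we determine how many are needed. With $D$ latent dimensions per component, a support containing the diagonal, and a condition number below $\kappa$, the worst case is exactly $\lceil\kappa/2\rceil^D$. That many points also yield a test error linear in the training error. No composition function is intermediate: either a single point always suffices, or order $\kappa^D$ points can be necessary. For pixel-wise analytic compositions of two components on convex supports, the second case occurs exactly when the composition has a local sign symmetry.

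## 1 Introduction

A few familiar objects can be arranged into more scenes than any training set contains. A theory of compositional generalization should tell us when the observed scenes determine the others.

Wiedemer, Mayilvahanan, Bethge and Brendel [1] proposed an answer for data of the form $f(z)=C(\varphi_1(z_1),\dots,\varphi_K(z_K))$. A model $\hat f$ uses the same composition function $C$ with its own component functions $\hat\varphi_k$. Their Theorem 1, which we call the *one-point theorem*, states that fitting the training distribution implies fitting the test distribution under four assumptions:

- **(A1)** All functions are differentiable and $C$ is Lipschitz.
- **(A2)** Each slot $z_k$ has the same marginal support in training and testing.
- **(A3)** The training support is open and *sufficient*. That is, for each value of $z_k$, the Jacobians $\partial_kC$ at finitely many training points with that value sum to a matrix of full column rank.
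- **(A4)** $\hat\varphi(p^0)=\varphi(p^0)$ at one training point $p^0$.

They regard (A4) as an artifact of the proof, and they leave both its removal and error bounds to future work.

Consider, however, $C(u,v)=uv$ with latents in $[0,1]^2$. Train on the band $|z_1-z_2|<3/5$, which covers 84% of the square, and test on the whole square. In both slots take

$$\varphi_k(t)=(1-5t)_+^2+(5t-4)_+^2,\qquad \hat\varphi_k(t)=(1-5t)_+^2-(5t-4)_+^2. \tag{1}$$

The components are $C^1$ and bounded, and the marginals are full, so (A1) and (A2) hold. Every value of one slot occurs together with an endpoint of the other slot, where the Jacobian is $1$, so (A3) holds. Every point $(t,t)$ with $t\le4/5$ satisfies (A4). No training point pairs the left bump with the right bump, so the model fits exactly. Yet $f(0,1)=1$ and $\hat f(0,1)=-1$.

The one-point theorem is therefore false, and requiring a connected or convex support does not repair it. We ask how many initial points it really takes.

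- We determine the worst-case number exactly. It is exponential in the latent dimension, also for learners that choose the points adaptively (Section 3.3).
- We prove a corrected guarantee, with an error bound, that attains this number (Section 3.3).
- We show that every composition function needs either at most one point or order $\kappa^D$ points. We decide which for all pixel-wise analytic compositions of two components on convex supports (Section 3.4).
- We settle the role of the initial point for the sigmoid blend used in the experiments of [1] (Section 4).

## 2 Related Work

**Guarantees for structured compositions.** Dong and Ma [2] bound the extrapolation error of additive models. Lachapelle et al. [3] and Wiedemer et al. [4] treat additive decoders without supervision. As noted in [3], logarithms extend such results to products of strictly positive factors. Brady et al. [5] allow polynomial interactions between slots. Schug et al. [6] show that hypernetworks need a connected support in addition to full marginals. Simchowitz et al. [7] prove error bounds for bilinear models under a covariance condition, and they note that completion can be ambiguous without it. These results concern particular forms of composition, whereas (A3) is meant for arbitrary $C$. We know of no earlier counterexample to the one-point theorem, and of no bound on the number of initial points that (A3) requires.

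**Sign ambiguities.** Flipping the sign of an isolated block is a classical obstruction in rank-one matrix completion [8] and in phase retrieval from local measurements [9]. Our bumps use this idea. What we add is that it is compatible with sufficient support, that it gives the exact worst case over all $C$, and that it is the only obstruction in the setting of Theorem 5.

**Determining nodes and webs.** Our upper bound is analogous to the determining nodes of Foias and Temam [10], where values on a fine enough net identify a solution of a nonlinear equation. Reparametrizing the two arguments of a function separately is the subject of web geometry [11]. The example in Proposition 7(c) is a failure of the Reidemeister closure condition from that theory.

## 3 A framework for counting initial points

There are $K\ge2$ slots with latent spaces $\mathcal Z_k=[0,1]^D$, and $\mathcal Z=\prod_k\mathcal Z_k$. Open sets and interiors are relative to these spaces. We write $\|\cdot\|$ for the maximum norm on latents, $|\cdot|$ for Euclidean and operator norms, and $\partial_kC$ for the Jacobian in the $k$-th argument. The training distribution has a positive density on an open set $S\subseteq\mathcal Z$, which we call its support. The test distribution $Q$ is uniform on $\mathcal Z$.

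### 3.1 Tasks and sufficient support

**Definition 1 (Task).** A *task* $T$ consists of a support $S$, a bound $L$, component spaces $\tilde{\mathcal X}_k\subseteq\mathbb R^M$, a composition function $C$ with values in $\mathbb R^N$, and component functions $\varphi_k:\mathcal Z_k\to\tilde{\mathcal X}_k$. Each $\varphi_k$ is $C^1$ and $L$-Lipschitz. The function $C$ is $C^1$ near $\prod_k\tilde{\mathcal X}_k$, and on this product it satisfies

$$|C(x)-C(y)|\le\Lambda\max_j|x_j-y_j|,\qquad |\partial_kC(x)-\partial_kC(y)|\le H\max_j|x_j-y_j|.$$

A *model* is a function $\hat f=C\circ\hat\varphi$ whose components obey the same constraints. It *fits* if $\hat f=f$ on $S$, and it *generalizes* if $\hat f=f$ on $\mathcal Z$.

A *context* for $z_k$ is a value $w$ of the other slots with $(z_k,w)\in S$. For a finite nonempty set $W$ of contexts, the pooled Jacobian is

$$J_{k,W}(z_k)=\frac1{|W|}\sum_{w\in W}\partial_kC\big(\varphi(z_k,w)\big).$$

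**Definition 2 (Condition number).** A task has *sufficient support at level* $\sigma>0$ if every $z_k$ in every slot has a set $W$ of contexts with $|J_{k,W}(z_k)y|>\sigma|y|$ for all $y\neq0$. Its *condition number* $\kappa(T)$ is the infimum of $HL/\sigma$ over all such levels.

A given $W$ and $\sigma$ serve an open set of values $z_k$. By compactness, (A3) is therefore equivalent to sufficient support at some level. For the same reason each level has a *margin* $\tau>0$, such that every closed ball of radius $\tau$ in $\mathcal Z_k$ is served by a single $W$. Sufficient support implies (A2), because every $z_k$ has a context.

### 3.2 Determining sets

**Definition 3 (Determining set).** A set $A\subseteq\mathcal Z$ of initial points is *determining* if every fitting model with $\hat\varphi=\varphi$ on $A$ generalizes. We write $n(T)$ for the least size of a determining subset of $S$.

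The set may be chosen with full knowledge of the ground truth. The one-point theorem would make every single training point determining, and so give $n(T)\le1$.

Its proof [1, Appendix A, Steps 3–4] solves the pooled chain rule for the derivative of $\varphi_k$ and then invokes uniqueness for ordinary differential equations. But the pooled Jacobian depends on the *unknown* components at the contexts, and these can lie far from the current point. The equation is nonlocal. In (1), the only contexts that reveal the right bump of one slot lie in the right bump of the other. Each bump is determined once the other is known, and nothing determines the pair.

### 3.3 The number of initial points

Many such pairs can coexist, and each needs its own initial point. Packing them as tightly as the condition number allows gives the worst case.

**Theorem 1 (Exact count).** *Let $K\ge2$, $D\ge1$ and $\kappa>0$. Among all tasks with $\kappa(T)<\kappa$ whose support contains the diagonal $\{z_1=\dots=z_K\}$,*

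$$\max_T\,n(T)=\lceil\kappa/2\rceil^D.$$

*For $\kappa>2$, the maximum is attained on a connected support by $C(x)=x_1x_2+x_3+\dots+x_K$ with smooth scalar components. For $\kappa>4$, the same $C$ can need at least $\lceil\kappa/4\rceil^D$ points on a convex support. For arbitrary supports, $n(T)\le K\lceil\kappa/2\rceil^D$.*

With $D=5$, as for the sprites of [1], the count jumps from $1$ to $32$ as $\kappa$ passes $2$, and it is $10^5$ at $\kappa=20$.

With too few points the error can be large on most of the signal, whatever learning algorithm is used.

**Theorem 2 (Arbitrary learners).** *Let $m\ge2$ and $n=m^D$. There is a finite family of tasks with $C(u,v)=uv$, $\varphi_1=\varphi_2$, support $\|z_1-z_2\|<3/(5m)$ and $\kappa(T)\le6m$ that has the following property. Suppose a randomized learner knows the family, sees $f$ on all of $S$, and adaptively queries $\varphi$ at $q$ points anywhere in $\mathcal Z$. Then on some task its output $\hat f$ satisfies*

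$$\mathbb E\,\|\hat f-f\|_{L^2(Q)}^2\ \ge\ \Big(1-\frac1n-\frac{4q^2}{n^2}\Big)\|f\|_{L^2(Q)}^2 .$$

Thus $o(m^D)$ initial points do asymptotically no better than predicting zero. The same holds for labelled test examples, since $\varphi(p)$ reveals $f(p)$.

The upper bound in Theorem 1 comes from the next result, which also allows an imperfect fit.

**Theorem 3 (Corrected guarantee).** *Let $\hat f$ be a model for a task, and let $A\subseteq\mathcal Z$. Assume:*

- ***(B1)*** *The support is sufficient at level $\sigma$ with margin $\tau$.*
- ***(B2)*** *For every $k$ and $z_k$, some $p\in A$ has $\|z_k-p_k\|\le\rho$, where $\theta:=HL\rho/\sigma<1$.*
- ***(B3)*** *$|\hat f-f|\le\varepsilon$ on $S$, and $|\hat\varphi_k(p_k)-\varphi_k(p_k)|\le\varepsilon_0$ for all $p\in A$ and all $k$.*

*Then*

$$\sup_{\mathcal Z}|\hat f-f|\le\frac{\Lambda}{1-\theta}\Big(\varepsilon_0+\Big(4+\frac\rho\tau\Big)\frac\varepsilon\sigma\Big).$$

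*For values of $\theta$ arbitrarily close to $1$ from above, generalization can fail even when $\varepsilon=\varepsilon_0=0$.*

The idea is that, for an exact fit, the slope of each component's error is at most $HL/\sigma$ times the largest error in any component. An error that vanishes on a fine net then has no room to climb to its own maximum.

### 3.4 When one point suffices

One might hope that milder compositions need an intermediate number of points. They do not, because any single counterexample can be folded into many independent copies.

**Theorem 4 (Dichotomy).** *Fix $K$, $D$, and $C$ with its component spaces. Exactly one of the following holds.*

1. *In every task with sufficient support, every single training point is determining.*
2. *$\max\{n(T):\kappa(T)<\kappa\}=\Theta(\kappa^D)$ as $\kappa\to\infty$, with constants depending on $C$, $K$ and $D$.*

On convex supports we can identify the two cases for *pixel-wise* compositions of two components. Here $C$ applies one real-analytic function $c:I\times I'\to\mathbb R$ to each of the $M$ coordinates, where $I$ and $I'$ are open intervals. The component spaces may be any compact boxes in $I^M$ and $I'^M$.

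**Definition 4 (Centre).** A point $(u_0,v_0)$ is a *centre* of $c$ if

$$c_u(u_0,\cdot)\not\equiv0,\qquad c_v(\cdot,v_0)\not\equiv0, \tag{2}$$

and there are analytic local coordinates $\xi(u)$ and $\zeta(v)$, vanishing at $u_0$ and $v_0$, in which $c(-\xi,-\zeta)=c(\xi,\zeta)$.

Condition (2) only says that $u_0$ and $v_0$ are each visible in some context.

**Theorem 5 (Classification).** *Let $K=2$ and let $C$ be pixel-wise analytic.*

- *(a) If $c$ has no centre, then every single training point is determining in every task with a convex sufficient support.*
- *(b) If $c$ has a centre, then for each $m\ge2$ there is a task on a convex diagonal band with $\kappa(T)=O(m)$ and $n(T)\ge m^D$.*

The first part of the proof also gives a valid one-point guarantee for general $C$ and $K$.

**Proposition 6.** *Let the support be convex and sufficient. If at each training point at most one of the $K$ Jacobians $\partial_kC(\varphi(z))$ lacks full column rank, then every single training point is determining.*

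The proofs for this section are in Appendix A.

## 4 Examples

Table 1 applies the results to specific compositions. Appendix B gives the details.

| # | Composition ($K=2$) | Worst-case $n(T)$ |
|---|---|---|
| 1 | Sum | $0$ |
| 2 | Sigmoid blend of [1] | $1$ |
| 3 | Any bilinear map that admits sufficient support | $\Theta(\kappa^D)$ |
| 4 | Opacity under alpha compositing, $\alpha_1+(1-\alpha_1)\alpha_2$ | $\Theta(\kappa^D)$ |
| 5 | Gated occlusion | $\Theta(\kappa^D)$, on an open set of ground truths |

*Table 1: Initial points needed under sufficient support.*

**The sigmoid blend.** Most experiments in [1] use $c(u,v)=s(u)u+s(-u)v$, where $s$ is the logistic function. For this composition, the self-consistency condition that the authors anticipated exists in closed form.

**Proposition 7.** *Consider the pixel-wise sigmoid blend on any sufficient support.*

*(a) Every single training point is determining.*

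*(b) Fix a pixel, and let $f_1,f_2,f_{12}$ be its derivatives along one coordinate of each slot. Wherever $f_{12}\ne0$,*

$$\varphi_1=f-1-\frac{f_1f_2}{f_{12}}. \tag{3}$$

*If every pixel has such a training point, then $n(T)=0$.*

*(c) There are tasks on diagonal bands, with arbitrarily small condition number, for which $n(T)=1$.*

Our lower bounds therefore do not conflict with those experiments. Even for this composition, though, (A4) cannot simply be deleted.

**Binding and occlusion.** Row 3 covers element-wise products, tensor products, circular convolution and products of square matrices. Row 4 shows that negative component values are not needed. Row 5 shows that failure need not depend on a finely tuned ground truth.

## 5 Discussion

**Shared components.** Tying the component functions together is suggested in [1] as a simplification. It does not remove the lower bound, since the two interacting slots in our product examples share one component function in both the ground truth and the model.

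**Choice of support.** Our counts are worst-case values. If a few fixed contexts serve all slot values, Lemma 1 below shows that initial points covering those contexts suffice, whatever $\kappa$ is. This favours orthogonal supports with fixed base configurations.

**Remaining gaps.** For supports that miss part of the diagonal, our bounds differ by a factor $K$. The supports built in Theorem 4 are open, as (A3) requires, but need not be connected. We have not extended Theorem 5 to three or more slots, or to compositions that mix pixels. Theorem 3 uses the uniform training error, and we do not claim that its prefactor is optimal.

## 6 Conclusion

Sufficient support lets each component be recovered once its contexts are known, but it permits circular dependence between components. Breaking all such cycles takes $\lceil\kappa/2\rceil^D$ initial points in the worst case. A guarantee with fewer points must assume more about the composition, the components or the support.

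## A Proofs

### A.1 Proof of Theorem 3

Put $\delta_k=\hat\varphi_k-\varphi_k$ and $\Delta=\max_k\sup|\delta_k|$, which is finite.

*Step 1.* Fix $k$ and $z_k$, and take $p\in A$ as in (B2). Let $\gamma$ be the unit-speed segment from $p_k$ to $z_k$. Cut it into at most $\rho/(2\tau)+1$ pieces of length at most $2\tau$. By (B1), each piece is served by one set $W$.

*Step 2.* On a piece of length $\ell$, put $u=\varphi_k\circ\gamma$, $\hat u=\hat\varphi_k\circ\gamma$, $J=J_{k,W}\circ\gamma$, and

$$e(t)=\frac1{|W|}\sum_{w\in W}(\hat f-f)(\gamma(t),w).$$

Let $\hat J$ be the same pooled Jacobian evaluated at $\hat\varphi$. Then $|e|\le\varepsilon$, $|\hat J-J|\le H\Delta$ and $|\hat u'|\le L$. The chain rule gives $e'=\hat J\hat u'-Ju'$. Multiplying by the left inverse $J^+=(J^\top J)^{-1}J^\top$, whose norm is at most $1/\sigma$, we obtain

$$(\hat u-u)'=J^+e'-J^+(\hat J-J)\hat u'. \tag{4}$$

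*Step 3.* The map $J$ is $HL$-Lipschitz. Hence $J^+$ is Lipschitz, and almost everywhere

$$(J^+)'=-J^+J'J^++(J^\top J)^{-1}J'^\top(\mathrm{Id}-JJ^+).$$

Since $\mathrm{Id}-JJ^+$ is an orthogonal projection, $|(J^+)'|\le2HL/\sigma^2$. Integrate (4), using integration by parts for the first term. The change of $\delta_k$ along the piece has norm at most

$$\frac{2\varepsilon}\sigma+\frac{2HL\ell}{\sigma^2}\,\varepsilon+\frac{HL\ell}\sigma\,\Delta .$$

*Step 4.* Summing over the pieces gives

$$|\delta_k(z_k)|\le\varepsilon_0+\Big(\frac\rho\tau+2+2\theta\Big)\frac\varepsilon\sigma+\theta\Delta .$$

Take the supremum over $k$ and $z_k$, solve for $\Delta$, and use $|\hat f-f|\le\Lambda\Delta$. The claim about $\theta>1$ is proved in Step 4 of A.2. ∎

### A.2 Proof of Theorem 1

*Step 1 (upper bound).* Let $m=\lceil\kappa/2\rceil$. Divide $[0,1]^D$ into $m^D$ equal cubes, and let $A$ consist of the points $(a,\dots,a)$ with $a$ the midpoint of a cube. Then $\rho=1/(2m)\le1/\kappa$. Some level has $HL/\sigma<\kappa$, so $\theta<1$. Theorem 3 with $\varepsilon=\varepsilon_0=0$ shows that $A$ is determining. If $S$ does not contain the diagonal, complete each midpoint in each slot by a context instead. This uses at most $Km^D$ training points.

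For the lower bounds it suffices to treat $K=2$. Further slots enter additively, with zero components and no restriction on the support. The case $\kappa\le2$ is Proposition 7(c), so let $m\ge2$.

*Step 2 (bumps).* Let $d=1/(m-1)$ and $G=\{0,d,\dots,1\}^D$. Since $2(m-1)<\kappa$, we can choose $r$ and $L$ with

$$2/d<1/r<L<\kappa .$$

There is a smooth $L$-Lipschitz function $b:\mathbb R^D\to[0,1]$ with $b(0)=1$ and $b(z)=0$ for $\|z\|\ge r$. To build it, choose $t>0$ with $r-2t\ge1/L$. Then mollify at radius $t$ the function that is $1$ for $\|z\|\le t$, is $0$ for $\|z\|\ge r-t$, and is affine in $\|z\|$ in between.

For $a\in G$ put $b_a=b(\cdot-a)$ and $B_a=\{z\in[0,1]^D:\|z-a\|\le r\}$. These closed boxes are disjoint. For every sign vector $\eta\in\{\pm1\}^G$, the function $\psi_\eta=\sum_a\eta_ab_a$ is therefore smooth and $L$-Lipschitz, with values in $[-1,1]$. The ground truth is $\varphi_1=\varphi_2=\psi:=\sum_ab_a$.

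*Step 3 (support).* Let

$$S_{\max}=\mathcal Z\setminus\bigcup_{a\ne a'}B_a\times B_{a'} .$$

This set is open and contains the diagonal. It is connected because each of its points is joined to the diagonal by a segment in $S_{\max}$. If one slot lies outside all boxes, move the other slot to it. Otherwise both slots lie in the same box, and we move one to the other within that box.

If $z_k\in B_a$, then $a$ is a context for $z_k$. If $z_k$ lies in no box, then every $a\in G$ is a context. At these contexts the Jacobian is $\psi(a)=1$. So every $\sigma<1$ is a level, and $H=1$ gives $\kappa(T)\le L<\kappa$.

*Step 4 (ambiguity).* On $S_{\max}$, for every $\eta$,

$$\psi_\eta(z_1)\psi_\eta(z_2)=\sum_ab_a(z_1)b_a(z_2). \tag{5}$$

Say that $p$ *touches* $a$ if $b_a(p_1)>0$ or $b_a(p_2)>0$. A point of $S_{\max}$, or of its closure, touches at most one $a$. Any set of fewer than $m^D$ training points therefore leaves some $a$ untouched. Let $\eta$ be $-1$ at $a$ only. The model $\hat\varphi_1=\hat\varphi_2=\psi_\eta$ is correct at all the chosen points, and it fits by (5). But $\hat f(a,a')=-1\ne f(a,a')$ for $a'\ne a$. Hence $n(T)\ge m^D$.

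For $m=2$, take the midpoint of $\mathcal Z$ as the only initial point. Then $\rho=1/2$, and $\theta=L/(2\sigma)$ can be arbitrarily close to $1$. This proves the last claim of Theorem 3.

*Step 5 (convex support).* For $\kappa>4$, take $m=\lceil\kappa/4\rceil$ and $4/d<1/r<L<\kappa$. The band

$$S_{\rm band}=\{\|z_1-z_2\|<d-2r\}$$

is convex and lies in $S_{\max}$. Since $d-2r>d/2$, a nearest grid point is a context for every $z_k$. The level and the argument of Step 4 are unchanged. ∎

### A.3 Proof of Theorem 2

Let $G$ now be the midpoints of the $n=m^D$ cubes, and put $d=1/m$, $r=d/5$ and $L=6m$. Use $S_{\rm band}$ with the ground truths $\varphi_1=\varphi_2=\psi_\eta$. A nearest grid point is again a context, so $\kappa(T)\le6m$. All bumps have the same mass $\mu=\int b_a^2$, and $\|f\|^2_{L^2(Q)}=n^2\mu^2$ for every $\eta$.

Draw $\eta$ uniformly. By (5), the training data do not depend on $\eta$. Each query reveals at most two signs. Given the answers and the learner's randomness, the remaining signs are independent and uniform.

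At least $n(n-1)-4q^2$ ordered pairs $a\ne a'$ contain an unrevealed sign. On the corresponding box $B_a\times B_{a'}$, the target is $\pm b_a(z_1)b_{a'}(z_2)$ with equal probabilities. Any prediction has expected integrated squared error at least $\mu^2$ there. Summing over the pairs proves the bound on average over $\eta$, and hence for some $\eta$. ∎

### A.4 Proof of Theorem 4

The alternatives exclude each other, and the upper bound is in Theorem 1. Suppose the first alternative fails. Then some task with sufficient support $S$ has a fitting model $\hat f\ne f$ with $\hat\varphi(p^0)=\varphi(p^0)$ at a training point $p^0$.

*Step 1.* Choose smooth surjections $\Phi_k:\mathcal Z_k\to\mathcal Z_k$ that equal $p^0_k$ outside $[\frac14,\frac34]^D$. For example, use a cutoff equal to $1$ on $[\frac13,\frac23]^D$ to interpolate between $p_k^0$ and the coordinate-wise map $t\mapsto\sin^2(3\pi t)$.

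Put $\Pi_k(z_k)=\Phi_k(mz_k\bmod1)$. This map is smooth and $O(m)$-Lipschitz. Each of the $m^D$ cubes $a$ has a closed central *core* $B_a$ of side $1/(2m)$. The map $\Pi_k$ sends each core onto $\mathcal Z_k$ and equals $p_k^0$ outside the cores.

*Step 2.* Take the ground truth $\varphi_k\circ\Pi_k$ and the open support

$$S'=\{z:\ \Pi(z)\in S\text{, and no two slots of }z\text{ lie in different cores}\}.$$

Given $z_k$ in cube $a$, lift the contexts that serve $\Pi_k(z_k)$ to $B_a^{K-1}$. The lifts are contexts for $z_k$ and have the same pooled Jacobian. So the level is unchanged. With a Lipschitz bound of order $m$, the condition number is $O(m)$.

*Step 3.* A point of $S'$ meets at most one core, so fewer than $m^D$ training points miss some $B_a$. Define a model by $\hat\varphi_k\circ\Pi_k$ on cube $a$ and by $\varphi_k\circ\Pi_k$ elsewhere. Both formulas equal $\varphi_k(p_k^0)$ outside the cores. The model is thus $C^1$, $O(m)$-Lipschitz and correct at the chosen points.

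Let $z\in S'$. If no slot lies in $B_a$, the model's components equal the true ones. Otherwise every slot lies in $B_a$ or outside all cores, and the output is $\hat f(\Pi(z))=f(\Pi(z))$. So the model fits. It does not generalize, because $\Pi$ maps $B_a^K$ onto $\mathcal Z$. Hence $n(T)\ge m^D$. ∎

### A.5 Proofs of Proposition 6 and Theorem 5

For a fitting model, define the closed sets $E_k=\{z_k:\hat\varphi_k(z_k)=\varphi_k(z_k)\}$ and $E_{-k}=\prod_{j\ne k}E_j$.

**Lemma 1.** *Let $z_k\in E_k$, and let $W\subseteq E_{-k}$ be a finite set of contexts for which $J_{k,W}(z_k)$ has full column rank. Then $z_k\in\operatorname{int}E_k$.*

*Proof.* The map $F(x)=\sum_{w\in W}C(x,\varphi_{-k}(w))$ has an injective derivative at $\varphi_k(z_k)$, so it is injective nearby. For $y$ near $z_k$, all points $(y,w)$ lie in $S$. The fit gives $F(\hat\varphi_k(y))=F(\varphi_k(y))$, and continuity then gives $y\in E_k$. ∎

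**Lemma 2.** *Let $S$ be convex and sufficient. Suppose that $\hat\varphi=\varphi$ at some training point but not everywhere. Then some $p\in S\cap\prod_kE_k$ has $p_k\notin\operatorname{int}E_k$ for two different slots $k$.*

*Proof.* The set $S\cap\prod_kE_k$ is nonempty and closed in $S$. It is not all of $S$, because $S$ projects onto every $\mathcal Z_k$. As $S$ is connected, this set is not open. So it contains a point $p$ with $p_k\notin\operatorname{int}E_k$ for some $k$.

The set $V$ of contexts of $p_k$ is open and convex, and it meets $E_{-k}$. By sufficient support and Lemma 1, it is not contained in $E_{-k}$. Thus $V\cap E_{-k}$ is not open, and it contains a point $w$ with $w_j\notin\operatorname{int}E_j$ for some $j\ne k$. The point $(p_k,w)$ is as required. ∎

By Lemma 1 with a single context, the Jacobians of both slots lack full column rank at this point. This proves Proposition 6.

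**Proof of Theorem 5(a).** Suppose that a training point is not determining, and restrict to a pixel at which generalization fails. Pooled Jacobians are diagonal, so each slot value has a single context with a nonzero partial derivative at this pixel. We will find a centre.

*Step 1 (a local symmetry).* Take $p$ from Lemma 2 and put $(u_0,v_0)=\varphi(p)$. Choose a context $w$ of $p_1$ with $c_u(u_0,\varphi_2(w))\ne0$. Then $F=c(\cdot,\varphi_2(w))$ is analytically invertible near $u_0$. The fit at the points $(z_1,w)$ shows that

$$\alpha=F^{-1}\circ c(\cdot,\hat\varphi_2(w))$$

is an analytic germ fixing $u_0$, and that $\varphi_1=\alpha\circ\hat\varphi_1$ near $p_1$. Since $p_1\notin\operatorname{int}E_1$, we have $\alpha\ne\mathrm{id}$, and $\hat\varphi_1$ is not constant on any neighbourhood of $p_1$. The second slot gives a germ $\beta$ with the same properties. The two chosen contexts also establish (2).

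Take a small box $U_1\times U_2\subseteq S$ around $p$. The fit gives

$$c(\alpha(u),\beta(v))=c(u,v) \tag{6}$$

on $\hat\varphi_1(U_1)\times\hat\varphi_2(U_2)$, which is a product of nondegenerate intervals. By analyticity, (6) holds near $(u_0,v_0)$. Translate so that $u_0=v_0=c(0,0)=0$.

*Step 2 (involutions).* Suppose $\alpha\circ\alpha=\mathrm{id}$. Applying (6) twice gives $c(u,\beta(\beta(v)))=c(u,v)$. By (2) and analyticity, some small $u$ has $c_v(u,0)\ne0$, so $\beta\circ\beta=\mathrm{id}$. The converse follows in the same way.

An increasing involution is the identity, so in this case $\alpha'(0)=\beta'(0)=-1$. Then $\xi=u-\alpha(u)$ and $\zeta=v-\beta(v)$ are local coordinates. In them, (6) reads $c(-\xi,-\zeta)=c(\xi,\zeta)$, and we have a centre.

*Step 3 (other symmetries).* Now suppose that neither germ is an involution. We use the following observation. Let $g\not\equiv0$ be analytic with $g(0)=0$, and suppose $g\circ\alpha=\nu g$ for a constant $\nu$. Write $g=\pm\xi^i$ with an analytic coordinate $\xi$ and $i\ge1$. The analytic function $(\xi\circ\alpha)/\xi$ has constant $i$-th power, so it is constant. Hence $\xi\circ\alpha=\lambda\xi$, where $\lambda=\alpha'(0)$ and $\lambda^i=\nu$.

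If $c(\cdot,0)\not\equiv0$, the observation applies to it with $\nu=1$ and makes $\alpha$ an involution. So $c(\cdot,0)\equiv0$, and likewise $c(0,\cdot)\equiv0$.

Therefore $g=c_v(\cdot,0)$ and $\tilde g=c_u(0,\cdot)$ vanish at $0$. Neither vanishes identically, by (2). With $\lambda=\alpha'(0)$ and $\mu=\beta'(0)$, differentiating (6) gives

$$\mu\,(g\circ\alpha)=g,\qquad\lambda\,(\tilde g\circ\beta)=\tilde g .$$

In particular $\lambda,\mu\neq0$. The observation yields coordinates in which $\alpha$ and $\beta$ are multiplication by $\lambda$ and $\mu$, with $\lambda^i\mu=\mu^j\lambda=1$ for some $i,j\ge1$. Thus $\lambda^{ij-1}=1$. Since $\alpha$ is not an involution, $\lambda\ne\pm1$. So $i=j=1$ and $\mu=1/\lambda$.

Now (6) reads $c(\lambda\xi,\zeta/\lambda)=c(\xi,\zeta)$, so the Taylor series of $c$ contains only powers of $\xi\zeta$. The origin is again a centre. ∎

**Proof of Theorem 5(b).** We use the same function in every pixel and work in the coordinates of a centre. Fix $h>0$ so small that $[-h,h]^2$ lies in the chart, and that $c_\xi(\xi,\cdot)\not\equiv0$ and $c_\zeta(\cdot,\zeta)\not\equiv0$ for all $|\xi|,|\zeta|\le h$. This is possible by (2). Analyticity and compactness give

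$$\min_{\xi\in[0,h]}\max_{\zeta\in[0,h]}|c_\xi|>0,\qquad\min_{\zeta\in[0,h]}\max_{\xi\in[0,h]}|c_\zeta|>0. \tag{7}$$

Take the grid and band of A.2 with $d=1/(m-1)$, $r=d/5$ and a $(6/d)$-Lipschitz bump. Let both components equal $h\psi$ in these coordinates.

The contexts of any $z_k$ form a box with sides at least $3d/5>2r$. This box contains a grid point $a$ and is not contained in $B_a$, so $\psi$ takes every value in $[0,1]$ on it. By (7), the support is sufficient at a level independent of $m$. Hence $\kappa(T)=O(m)$.

Given fewer than $m^D$ training points, flip the sign of an untouched bump $a$ in both slots. At each training point this either changes nothing or replaces $(\xi,\zeta)$ by $(-\xi,-\zeta)$, so the model fits. If it also agreed with $f$ on $B_a\times B_{a'}$ for some $a'\ne a$, then $c(-\xi,\zeta)=c(\xi,\zeta)$ would hold on $[0,h]^2$. This would force $c_\xi(0,\cdot)\equiv0$, contradicting (2). ∎

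## B Details for the examples

**Sum.** If $\delta_1(z_1)+\delta_2(z_2)=0$ on an open set with full projections, then each $\delta_k$ is locally constant, hence constant. The two constants cancel, so $n(T)=0$.

**Sigmoid blend (Proposition 7).** We treat each pixel separately. Using $u-c=s(-u)(u-v)$, we compute

$$c_u=s(u)(1+u-c),\qquad c_v=s(-u),\qquad c_{uv}=-s(u)s(-u).$$

*(a)* Since $c$ is injective in $v$, every context of a point of $E_1$ lies in $E_2$. By Lemma 1, $E_1$ is open as well as closed. So if $E_1\neq\emptyset$, then $E_1=\mathcal Z_1$, and consequently $E_2=\mathcal Z_2$.

*(b)* Where $f_{12}\ne0$, the chain rule gives $f_1f_2/f_{12}=c_uc_v/c_{uv}=c-1-u$, which is (3). A fitting model has the same derivatives on $S$ and obeys the same formula. Hence $E_1\ne\emptyset$, and the argument for (a) applies.

*(c)* On $[0,1]^2$, both $c_u$ and $c_v$ are at least $1/4$. Choose $(u_0,v_0)$ and $(\hat u_0,\hat v_0)$ in the open square, on the same level set of $c$, with $u_0\ne\hat u_0$. The implicit function theorem gives analytic germs with $\alpha(u_0)=\hat u_0$, $\beta(v_0)=\hat v_0$ and

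$$c(\alpha(u),\hat v_0)=c(u,v_0),\qquad c(\hat u_0,\beta(v))=c(u_0,v).$$

Let $t_k$ be the first coordinate of $z_k$. For small $h>0$ put

$$\varphi_1=u_0+h(1-3t_1)_+^2,\qquad\varphi_2=v_0+h(3t_2-2)_+^2,\qquad\hat\varphi=(\alpha\circ\varphi_1,\ \beta\circ\varphi_2).$$

At each point of the band $\|z_1-z_2\|<1/3$ we have $\varphi_1=u_0$ or $\varphi_2=v_0$, so the model fits. If it generalized, (3) would give $\alpha(u)=u$ for $u$ slightly above $u_0$, and hence $\hat u_0=u_0$. So $n(T)=1$. All Lipschitz constants of the components are $O(h)$, so $\kappa(T)=O(h)$.

For the remaining rows, the upper bounds follow from Theorem 1. The lower bounds use $\psi$ and $S_{\rm band}$ from A.2, with $r=d/5$ and a $(6/d)$-Lipschitz bump.

**Bilinear maps.** A pooled Jacobian of a bilinear $C$ has the form $C(\cdot,v)$ or $C(u,\cdot)$. If any task has sufficient support, there are therefore unit vectors $u^*,v^*$ for which $C(\cdot,v^*)$ and $C(u^*,\cdot)$ are injective. In particular $C(u^*,v^*)\ne0$. Take unit balls as component spaces, with $\varphi_1=\psi u^*$ and $\varphi_2=\psi v^*$. The level is independent of $m$, and Step 4 of A.2 gives $n(T)\ge m^D$.

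**Alpha compositing.** In terms of the transmittances $1-\alpha_k\in[0,1]$, the output is one minus their product. Let both transmittances be $\psi/2$. Multiply an untouched bump by $2$ in the first slot and by $1/2$ in the second. This preserves all training outputs and changes the output at $(a,a')$. The condition number is $O(m)$.

**Gated occlusion.** Let the components be $(g_k,u_k)\in[-2,2]^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1/4$ and to $1$ above $3/4$. Define

$$C=\big(g_1,\ g_2,\ \chi(g_2)u_1+\chi(g_1)u_2\big),$$

so that each layer's value is seen through the other layer's gate. Consider any ground truth with $|g_k-\psi|<1/4$, $|u_k|<1$ and Lipschitz constant below $7/d$. These ground truths form a nonempty open set in the $C^1$ topology.

The function $\chi\circ g_k$ vanishes outside the boxes and equals $1$ on $G$. At a grid context, the Jacobian has a triangular $2\times2$ submatrix with unit diagonal and a bounded off-diagonal entry. So the level is bounded below independently of $m$.

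For an $a$ whose box contains no slot of any chosen training point, let $\chi_{k,a}$ equal $\chi\circ g_k$ on $B_a$ and $0$ elsewhere. Replace $u_1$ by $u_1+\chi_{1,a}$ and $u_2$ by $u_2-\chi_{2,a}$. The new components are $C^1$ and $O(m)$-Lipschitz. The last output changes by $\chi(g_2)\chi_{1,a}-\chi(g_1)\chi_{2,a}$, which is $0$ on the band and $1$ at $(a,a')$. With a Lipschitz bound of order $m$, every ground truth in this open set thus has $\kappa(T)=O(m)$ and $n(T)\ge m^D$. ∎
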